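# Exact Termination Rates of Transformer Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is tight if generation stops with probability 1. Du et al. (2023) proved that every fixed-depth softmax Transformer is tight. Their argument bounds the probability of a long output but does not determine its rate of decay. We prove that, with sinusoidal, rotary or no position embeddings, the probability of generating at least $n$ symbols is $e^{-\lambda n+o(n)}$, where $\lambda>0$ does not depend on the prompt. Without position embeddings, the stopping hazard itself converges. We characterize exactly the position sequences for which each conclusion holds. For Lipschitz Transformers without position embeddings, we give a formula for $\lambda$ and reduce the error to $O(n^{1/3}\log n)$, where the exponent $1/3$ is optimal.

## 1 Introduction

An autoregressive language model writes symbols from a finite alphabet $\Sigma$ until it draws the end symbol EOS. Some models continue forever with positive probability (Chen et al., 2018; Welleck et al., 2020). Write $\bar p(x)$ for the probability that the output begins with $x$, and put

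$$S_n=\sum_{x\in\Sigma^n}\bar p(x),\qquad \tilde p(t)=1-\frac{S_t}{S_{t-1}} .$$

The **survival probability** $S_n$ is the probability of producing at least $n$ symbols. The **hazard** $\tilde p(t)$ is the probability of stopping at step $t$, given that this step is reached. A model is **tight** if $S_n\to0$. Equivalently, its hazard equals 1 at some step or has a divergent sum (Meister et al., 2022; Du et al., 2023, Thm. 4.7).

Du et al. (2023, Thm. 5.9) show that fixed-depth Transformers with bounded position embeddings are tight. Their compactness argument gives

$$e^{-Cn}\le S_n\le e^{-cn}\tag{1}$$

with positive constants that generally differ. To our knowledge, (1) remains the best general result. It leaves open whether there is a single rate, whether the hazard settles, and whether a prompt can change the rate.

We answer these questions at every fixed depth and for all weights. Our main result, Thm. 4.5, gives a necessary and sufficient condition on the position sequence for each of three increasingly strong statements to hold for all Transformers:

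1. $S_n=e^{-\lambda n+o(n)}$ for some $\lambda\in(0,\infty)$.
2. $S_{n+m}/S_n=e^{-\lambda m+o(m)}$, uniformly in $n$.
3. $\tilde p(t)\to1-e^{-\lambda}$.

In each case $\lambda$ is the same after every prompt. Sinusoidal and rotary embeddings give the first two statements, and models without position embeddings satisfy all three. For Lipschitz models of the last kind, Thm. 5.3 identifies $\lambda$ and gives an error term that is optimal up to a logarithm.

The proof regards a Transformer as a slowly changing bigram model. This bigram model need not converge. We show that, conditionally on survival, its rate of termination does.

## 2 Motivating Examples

Compactness alone implies none of the conclusions above.

**Example 2.1 (no rate).** Take a one-letter alphabet, and let the embedding $\pi_t\in\{0,1\}$ of position $t$ be the parity of $\lfloor\log_2(t+1)\rfloor$. Give the letter logit $0$ and EOS logit $\pi_t$. Then $\log(S_t/S_{t+1})$ alternates between $\log2$ and $\log(1+e)$ on stretches of doubling length. The model satisfies (1), but $n^{-1}\log S_n$ has no limit.

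**Example 2.2 (bounded RNNs).** Let $\Sigma=\{-1,1\}$, $h_0=0$ and $h_t=\tanh(ah_{t-1}+x_t)$. Give both letters logit $0$ and EOS logit $h_t$. If $|a|=4$, then $|h_t|\ge\tanh1$ for all $t\ge1$. For $a=4$, the first symbol fixes the sign of $h_t$ forever. The hazard then stays a fixed distance above or below $1/3$, according to the prompt. For $a=-4$, the sign alternates, and the hazard after a one-symbol prompt has no limit.

Even when a rate exists, the tail need not be comparable to a geometric one.

**Example 2.3 (a stretched exponential correction).** Let $\Sigma=\{-1,1\}$ and $s_t=x_1+\dots+x_t$, and embed the start symbol as $0$. One uniform attention head and two ReLU units compute $|s_t|/(t+1)$. Use this as the EOS logit, and give both letters logit $0$. For some $c>0$ and all large $n$,

$$e^{-2\sqrt n}\le(3/2)^nS_n\le e^{-cn^{1/3}} .$$

See App. B for the calculation.

## 3 The Frozen Model

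### 3.1 Transformers

Let $q=|\Sigma|\ge1$ and $\Sigma_0=\Sigma\cup\{\mathrm{BOS}\}$. Every string $x$ is preceded by $x_0=\mathrm{BOS}$. A **position sequence** $\pi=(\pi_t)_{t\ge0}$ takes values in a compact subset $Z$ of a Euclidean space.

**Definition 3.1.** A **Transformer with positions $\pi$** starts from states $h_t^0=E(x_t,\pi_t)$ and applies $L$ layers. In a layer, each of finitely many heads computes

$$\frac{\sum_{s=0}^t e^{\mathrm{sc}(h_t,h_s)}\,\mathrm{val}(h_s)}{\sum_{s=0}^t e^{\mathrm{sc}(h_t,h_s)}},$$

and a position-wise map turns $h_t$ and the head outputs into the new state. The next symbol is drawn from $\mathrm{softmax}(Uh_t^L)$ on $\Sigma\cup\{\mathrm{EOS}\}$. All maps are continuous. The Transformer is **Lipschitz** if they are locally Lipschitz.

This covers residual connections, continuous activations, and layer normalization with its usual positive stabilizing constant. Rotary attention is covered by carrying $\pi_t$ in extra coordinates.

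Collect the summands of all numerators and denominators of layer $\ell$ in one vector $K_\ell$. The layer becomes

$$h_t^\ell=F_\ell\Big(h_t^{\ell-1},\ \frac1{t+1}\sum_{s=0}^tK_\ell(h_t^{\ell-1},h_s^{\ell-1})\Big).$$

Define $\mathcal H_0=E(\Sigma_0\times Z)$ and $\mathcal H_\ell=F_\ell(\mathcal H_{\ell-1}\times\operatorname{conv}K_\ell(\mathcal H_{\ell-1}^2))$. Inductively, these sets are compact, and the denominators are bounded away from zero on the convex hulls. So $F_\ell$ and $K_\ell$ are bounded and uniformly continuous on these domains, and Lipschitz there if the Transformer is. Fix $B$ such that all entries of $\mathrm{softmax}(Uh)$ are at least $e^{-B}$ for $h\in\mathcal H_L$. This already gives (1).

### 3.2 Freezing the Context

Given $x$ and $t\le|x|$, consider a hypothetical query with symbol $a$ and position $z$. Put $\phi_t^0(a,z)=E(a,z)$ and

$$\phi_t^\ell(a,z)=F_\ell\Big(\phi_t^{\ell-1}(a,z),\ \frac1{t+1}\sum_{s=0}^tK_\ell\big(\phi_t^{\ell-1}(a,z),\phi_s^{\ell-1}(x_s,\pi_s)\big)\Big).\tag{2}$$

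The **frozen model** is $g_t^x(a,z,b)=\log\mathrm{softmax}(U\phi_t^L(a,z))_b\in[-B,0]$, for $b\in\Sigma$. It depends only on $x_1,\dots,x_t$. Since $\phi_t^\ell(x_t,\pi_t)=h_t^\ell$,

$$\log\bar p(x)=\sum_{t=0}^{|x|-1}g_t^x(x_t,\pi_t,x_{t+1}).\tag{3}$$

We use the supremum norm for functions and the $\ell_1$ norm for measures on finite sets.

**Lemma 3.2.** All frozen models lie in one compact set $\mathcal G\subset C(\Sigma_0\times Z\times\Sigma)$. For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that $\|g_t^x-g_{t'}^x\|\le\varepsilon$ whenever $0\le t'-t\le\delta t'$.

*Proof.* See App. C.1.

### 3.3 Reduction to Finitely Many Statistics

Let $W=[0,1]\times\Sigma_0\times Z\times\Sigma$. To $x\in\Sigma^n$ we associate the probability measure

$$\mu_x=\frac1n\sum_{t=0}^{n-1}\delta_{(t/n,\,x_t,\,\pi_t,\,x_{t+1})}.$$

**Lemma 3.3.** For every $\varepsilon>0$ there are $N$, a continuous $f:W\to\mathbb R^N$ and a polynomial $\Psi$ such that, for all sufficiently long $x$,

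$$\Big|\frac{\log\bar p(x)}{|x|}-\Psi\Big(\int f\,d\mu_x\Big)\Big|\le\varepsilon .$$

*Proof.* See App. C.2.

For a fixed prompt $x^\circ$, let $S_n^\circ$ be the probability of reaching total length $n$, given that the output begins with $x^\circ$.

**Proposition 3.4.** For every position sequence and every prompt, $S_n^\circ=S_ne^{o(n)}$.

*Proof.* See App. C.3.

## 4 Characterizing Termination Rates

Define the **step rate** $\lambda_t=-\log(1-\tilde p(t))$, so that $-\log S_n=\lambda_1+\dots+\lambda_n$. By the choice of $B$, we have $e^{-B}\le\lambda_t\le B$. The three statements of §1 are three modes of convergence of $\lambda_t$.

**Definition 4.1.** A bounded sequence $(a_t)$ converges to $a$

- **in mean** if $m^{-1}\sum_{t=1}^ma_t\to a$;
- **in windows** if $m^{-1}\sum_{t=n+1}^{n+m}a_t\to a$ uniformly in $n$;
- **termwise** if $a_t\to a$.

A position sequence is **stable** in one of these modes if $f(\pi_t,\dots,\pi_{t+k-1})$ converges in that mode for every $k$ and every continuous $f:Z^k\to\mathbb R$.

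Convergence in windows is the almost convergence of Lorentz (1948). Each mode implies those listed before it. Termwise stability just says that $\pi_t$ converges.

### 4.1 Existence of a Rate

We begin with bigram weights. For $g\in C(\Sigma_0\times Z\times\Sigma)$, put

$$A_g(n,m)=\log\sum_{y\in\Sigma^m}\exp\sum_{i=0}^{m-1}g(y_i,\pi_{n+i},y_{i+1}),\qquad y_0=\mathrm{BOS}.$$

**Lemma 4.2.** Let $\pi$ be stable in mean.

(a) The limit $\mathcal P(g)=\lim_mA_g(0,m)/m$ exists and is 1-Lipschitz in $g$. If $\pi$ is stable in windows, then $A_g(n,m)/m\to\mathcal P(g)$ uniformly in $n$ and in $g\in\mathcal G$.

(b) For continuous $f:W\to\mathbb R^N$, the functions
$$\Lambda_n(\theta)=\frac1n\log\sum_{x\in\Sigma^n}\exp\Big(n\Big\langle\theta,\int f\,d\mu_x\Big\rangle\Big)$$
converge pointwise to a differentiable function on $\mathbb R^N$.

*Proof.* See App. D.1.

Large deviation theory carries us from these linear statistics to the nonlinear ones of Lemma 3.3.

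**Proposition 4.3.** If $\pi$ is stable in mean, then $\lambda=-\lim_nn^{-1}\log S_n$ exists in $(0,\infty)$.

*Proof.* See App. D.2.

### 4.2 From the Rate to the Hazard

An error of $o(n)$ in $\log S_n$ says nothing by itself about a single step. The next result supplies the missing information. Let $\nu_n(x)=\bar p(x)/S_n$ be the law of the first $n$ symbols given survival, and call $\kappa(x)=-\mathcal P(g^x_{|x|})$ the **frozen rate** of $x$.

**Proposition 4.4.** If $\pi$ is stable in windows, then $\nu_n(|\kappa-\lambda|\ge\varepsilon)\to0$ for every $\varepsilon>0$.

*Proof.* See App. D.3.

The proof compares nearby lengths. If many survivors had frozen rate below $\lambda$, extending them would give too much mass to longer strings. If many had frozen rate above $\lambda$, their prefixes would carry too much mass.

**Theorem 4.5.** Fix a position sequence $\pi$ and one of the three modes of Def. 4.1. The following are equivalent.

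(i) $\pi$ is stable in that mode.

(ii) For every alphabet and every Transformer with positions $\pi$, the step rates $\lambda_t$ converge in that mode.

When these hold, the limit $\lambda$ lies in $(0,\infty)$, and the step rates after any prompt converge in the same mode to the same $\lambda$. Moreover, (ii) for one-layer ReLU Transformers already implies (i).

*Proof.* See App. D.4.

## 5 Analysis of Common Transformers

### 5.1 Sinusoidal and Rotary Embeddings

The embeddings of Vaswani et al. (2017) and Su et al. (2021) use $\pi_t=(\cos\omega_it,\sin\omega_it)_i$ for finitely many frequencies $\omega_i$.

**Corollary 5.1.** For any frequencies, a Transformer with sinusoidal or rotary embeddings has a prompt-independent $\lambda\in(0,\infty)$ such that $S_{n+m}/S_n=e^{-\lambda m+o(m)}$ uniformly in $n$.

*Proof.* By the Stone–Weierstrass theorem, $t\mapsto f(\pi_t,\dots,\pi_{t+k-1})$ is a uniform limit of linear combinations of sequences $e^{i\alpha t}$. Each of these converges in windows, by the geometric sum formula. Apply Thm. 4.5. ∎

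If some $\omega_i$ is not a multiple of a full turn, then $\pi_t$ does not converge. By Thm. 4.5, some Transformer with these positions then has a nonconvergent hazard.

### 5.2 No Position Embeddings

Here $Z$ is a single point, and we drop $z$ from the notation.

**Corollary 5.2.** For a Transformer without position embeddings, $\tilde p(t)\to1-e^{-\lambda}$ after every prompt. Given survival to length $n$, the remaining length converges in distribution to the geometric law with tail $e^{-\lambda m}$.

*Proof.* A constant sequence is termwise stable, and $S_{n+m}/S_n=\exp(-\sum_{t=n+1}^{n+m}\lambda_t)$. ∎

To identify $\lambda$, we let a Transformer read a continuous string. A **profile** is a measurable family $(u_s)_{0<s\le T}$ of distributions on $\Sigma$. Put $\phi_s^{0,u}(a)=E(a)$ and

$$\phi_s^{\ell,u}(a)=F_\ell\Big(\phi_s^{\ell-1,u}(a),\ \frac1s\int_0^s\sum_bu_r(b)K_\ell\big(\phi_s^{\ell-1,u}(a),\phi_r^{\ell-1,u}(b)\big)\,dr\Big).$$

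Let $g_s^u(a,b)=\log\mathrm{softmax}(U\phi_s^{L,u}(a))_b$ for $a,b\in\Sigma$. Write $\mathcal W$ for the set of distributions $w$ on $\Sigma^2$ whose two marginals agree, and $\hat w$ for that marginal. Put $H(w)=-\sum_{a,b}w(a,b)\log(w(a,b)/\hat w(a))$ and

$$V=\sup\int_0^1\big(H(w_s)+\langle w_s,g_s^{\hat w}\rangle\big)\,ds,\tag{4}$$

where the supremum is over measurable maps $w:(0,1]\to\mathcal W$.

**Theorem 5.3.** A Lipschitz Transformer without position embeddings has $\lambda=-V$, and there is a constant $C$ such that

$$|\log S_n+\lambda n|\le Cn^{1/3}\log n\qquad(n\ge2).$$

The right side cannot be replaced by $o(n^{1/3})$, even for one layer and one head.

*Proof.* See App. E for the formula and the bound. The last claim is Ex. 2.3.

## 6 Conclusion

With the standard position embeddings, a Transformer terminates at an exact exponential rate that no fixed prompt can change. Whether all Transformers attain their rate on average, in every long window, or at every late step is decided by the position sequence alone. The bounded RNNs of Ex. 2.2 show that this goes beyond compactness: it comes from the averaging performed by softmax attention.

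## Limitations

We assume exact arithmetic, softmax outputs, and softmax attention over the whole prefix. Sliding windows, unbounded attention biases and truncated sampling are not covered. The results are asymptotic, and a prompt can matter greatly at practical lengths. Thm. 5.3 leaves a logarithmic gap, and we prove no explicit error term for sinusoidal or rotary embeddings.

## Ethics

This work is mathematical and uses no data or human subjects.

## A Related Work

The closest result is the Transformer theorem of Du et al. (2023); see also the exposition of Cotterell et al. (2023). Welleck et al. (2020) use a uniform lower bound on the EOS probability to prove termination, and Cotterell (2026) uses one to obtain finite expected length. Such bounds do not identify a rate.

Castin et al. (2024) and Furuya et al. (2024) describe causal attention through measures with a rescaled time coordinate. Lee (2027) uses such measures, along with hypothetical query states and their slow variation, to compare rotary Transformers on short and long words. The small influence of a single symbol goes back to Hahn (2020). Lemmas 3.2, 3.3 and E.1 are variants of these ideas. Those works study the output on given inputs, whereas $S_n$ sums products of probabilities over all inputs. Blumer et al. (2026) prove, for a class of Transformers above a temperature threshold, that the empirical cache distribution has a prompt-independent limit. Our results concern termination and hold at every positive temperature.

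With one layer and no positions, a Transformer is a self-interacting Markov chain with killing. Large deviations for generalized urns and self-interacting chains were established by Franchini (2017) and Budhiraja et al. (2025). Formula (4) is a multilayer analogue of their variational formulas, and in that special case the existence of a mean rate is close to their work. Our contributions are the treatment of arbitrary depth and positions, convergence in windows and termwise, the converse, and the error term. The counting in App. E.2 is the classical method of Markov types (Whittle, 1955).

## B Details for Motivating Ex. 2.3

Let $s_t$ be a simple random walk and $a_t=|s_t|/(t+1)$. Then

$$(3/2)^nS_n=\mathbb E\prod_{t=0}^{n-1}\frac3{2+e^{a_t}},\qquad e^{-a}\le\frac3{2+e^a}\le e^{-a/3}\quad(a\ge0).$$

Since $\mathbb Ea_t\le(t+1)^{-1/2}$, Jensen's inequality gives the lower bound.

For the upper bound, let $m=\lceil n^{2/3}\rceil$ and consider $\lfloor(n-1)/(2m)\rfloor$ consecutive blocks of $2m$ steps. Condition on the walk before a block. By the central limit theorem, with probability at least a constant $c_0>0$ the first $m$ steps move it at least $3\sqrt m$ away from zero. By Kolmogorov's inequality, with probability at least $3/4$ the next $m$ steps never displace it by $2\sqrt m$. On these events the block contributes at least $m^{3/2}/n\ge1$ to $\sum a_t$. Each block therefore multiplies $\mathbb E\exp(-\frac13\sum a_t)$ by at most $1-\frac34c_0(1-e^{-1/3})<1$. ∎

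## C Proofs for the Frozen Model (§3)

### C.1 Proof of Lemma 3.2

We have $\phi_t^\ell(a,z)\in\mathcal H_\ell$. Changing $z$ in (2) changes only the query. By induction and uniform continuity, the maps $\phi_t^\ell$ are thus equicontinuous, uniformly in $x$ and $t$. The Arzelà–Ascoli theorem gives $\mathcal G$.

For a fixed query, the averages in (2) up to $t$ and up to $t'$ differ by at most $2\|K_\ell\|(t'-t)/(t'+1)\le2\|K_\ell\|\delta$. A second induction shows that $\|\phi_t^\ell-\phi_{t'}^\ell\|\to0$ uniformly as $\delta\to0$. The same then holds for $g$. ∎

### C.2 Proof of Lemma 3.3

Consider a sequence of strings $x$ with lengths $n\to\infty$ and $\mu_x\to\mu$ weakly. We first show that $n^{-1}\log\bar p(x)$ has a limit that depends only on $\mu$.

The time marginal of $\mu$ is Lebesgue measure. For $\tau\in(0,1]$, define $\phi_\tau^{\ell,\mu}$ by the recursion (2), with the average replaced by

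$$\frac1\tau\int_{0<\sigma\le\tau}K_\ell\big(\phi_\tau^{\ell-1,\mu}(a,z),\phi_\sigma^{\ell-1,\mu}(a',z')\big)\,d\mu(\sigma,a',z',b').$$

By induction and dominated convergence, $\phi^{\ell,\mu}$ is continuous on $(0,1]\times\Sigma_0\times Z$, with values in $\mathcal H_\ell$. We claim that, for each $\eta>0$,

$$\sup_{\eta n\le t\le n}\|\phi_t^\ell-\phi_{t/n}^{\ell,\mu}\|\to0.\tag{5}$$

This is trivial for $\ell=0$. Assume it for $\ell-1$. By compactness, it suffices to treat subsequences along which $t/n\to\tau>0$ and the argument tends to some $(a,z)$. In the average in (2), replace the query by $\phi_\tau^{\ell-1,\mu}(a,z)$ and the keys by $\phi_{s/n}^{\ell-1,\mu}(x_s,\pi_s)$, omitting $s=0$. For any $\eta'>0$, the terms with $s\ge\eta'n$ change by $o(1)$, and the others have total weight $O(\eta'/\tau)+o(1)$. So the average changes by $o(1)$.

Up to another $o(1)$, the new average is the $\mu_x$-integral of a fixed bounded function that is continuous outside $\{\sigma=0\}\cup\{\sigma=\tau\}$. This set is $\mu$-null, so the integral converges to the displayed one. This proves (5).

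By (3), the same argument gives

$$\frac{\log\bar p(x)}n\to\Phi(\mu):=\int\log\mathrm{softmax}\big(U\phi_\tau^{L,\mu}(a,z)\big)_b\,d\mu(\tau,a,z,b).$$

Let $\mathcal M$ be the set of all such limits $\mu$, inside the compact metrizable space of probability measures on $W$. Suppose $\mu^i\in\mathcal M$ and $\mu^i\to\mu$. Choose $x^i$ of length at least $i$ whose measure and normalized log-probability are within $1/i$ of $\mu^i$ and $\Phi(\mu^i)$. Then $\mu_{x^i}\to\mu$, so $\mu\in\mathcal M$ and $\Phi(\mu^i)\to\Phi(\mu)$. Hence $\mathcal M$ is compact and $\Phi$ is continuous on it.

Polynomials in integrals of continuous functions separate measures. By Stone–Weierstrass, some $\Psi(\int f\,d\mu)$ is within $\varepsilon/2$ of $\Phi$ on $\mathcal M$. If the lemma failed for arbitrarily long strings, a weakly convergent subsequence of their measures would contradict this choice. ∎

### C.3 Proof of Prop. 3.4

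Overwriting the first $|x^\circ|$ symbols by $x^\circ$ is a $q^{|x^\circ|}$-to-one map from $\Sigma^n$ onto its subset of strings with prefix $x^\circ$. It changes $\int f\,d\mu_x$ by $O(1/n)$. By Lemma 3.3, it changes $\log\bar p(x)$ by at most $3\varepsilon n$ for large $n$. Sum over $x$ and let $\varepsilon\to0$. ∎

## D Proofs on Characterizing Termination Rates (§4)

We use Doeblin's bound several times. If every row of a stochastic matrix dominates $\gamma$ times one fixed distribution, then the matrix contracts $\ell_1$ distances between distributions by the factor $1-\gamma$.

### D.1 Proof of Lemma 4.2

(a) Changing $y_0$ changes $A_g$ by at most $2\|g\|$. Therefore

$$|A_g(n,m+m')-A_g(n,m)-A_g(n+m,m')|\le2\|g\|.\tag{6}$$

Cut an interval into pieces of length $k$, apply (6), and average over the $k$ possible offsets. This gives

$$\Big|\frac{A_g(n,m)}m-\frac1m\sum_{t=n}^{n+m-1}\frac{A_g(t,k)}k\Big|\le C\Big(\frac1k+\frac km\Big),$$

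where $C$ depends only on $q$ and $\|g\|$. Now $A_g(t,k)$ is a continuous function of $(\pi_t,\dots,\pi_{t+k-1})$. Letting $m\to\infty$ and then $k\to\infty$ proves convergence, uniformly in $n$ if $\pi$ is stable in windows. Each $A_g(n,m)/m$ is 1-Lipschitz in $g$. So is the limit, and the convergence is uniform on the compact set $\mathcal G$.

(b) Put $f_\theta=\langle\theta,f\rangle$. Divide $[0,1]$ into $M$ equal intervals, and on each one fix the time argument of $f_\theta$ at the left endpoint. This changes $\Lambda_n(\theta)$ by an amount that tends to zero as $M\to\infty$, uniformly in $n$. The modified sum factors over the intervals, up to $e^{O(M)}$. By (a) and (6), the $j$th factor has logarithm $(n/M)\mathcal P(f_\theta(j/M,\cdot))+o(n)$. Hence $\Lambda_n$ converges to a finite convex function $\Lambda$.

The second derivative of $\Lambda_n$ at $\theta$ in direction $\eta$ is $n^{-1}\operatorname{Var}(n\int f_\eta\,d\mu_x)$, where $x$ has law proportional to $\exp(n\int f_\theta\,d\mu_x)$. This law is an inhomogeneous Markov chain. Its transition probabilities from $a$ are proportional to $e^{f_\theta(t/n,a,\pi_t,b)}r_t(b)$, where $r_t(b)>0$ is the total weight of the continuations after $b$.

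Doeblin's bound applies with $\gamma=e^{-2\|f_\theta\|}$. So the covariances of the $n$ summands decay geometrically, and the second derivative is at most $C\|\eta\|^2$, uniformly in $n$ and locally uniformly in $\theta$. In the limit,

$$0\le\Lambda(\theta+\eta)+\Lambda(\theta-\eta)-2\Lambda(\theta)\le C\|\eta\|^2\qquad(\|\eta\|\le1).$$

A convex function with this property is differentiable. ∎

### D.2 Proof of Prop. 4.3

We use the following consequence of the Gärtner–Ellis theorem and Varadhan's lemma (Dembo and Zeitouni, 1998, Thms. 2.3.6 and 4.3.1). Let $Y_n$ be uniformly bounded random vectors in $\mathbb R^N$. Suppose $n^{-1}\log\mathbb Ee^{n\langle\theta,Y_n\rangle}$ converges to a differentiable function on $\mathbb R^N$. Then $n^{-1}\log\mathbb Ee^{n\Psi(Y_n)}$ converges for every continuous $\Psi$.

Take $f$ and $\Psi$ from Lemma 3.3, and let $Y_n=\int f\,d\mu_x$ with $x$ uniform on $\Sigma^n$. Lemma 4.2(b) verifies the hypothesis. For large $n$, the quantity $n^{-1}\log S_n$ is within $\varepsilon$ of the convergent sequence $\log q+n^{-1}\log\mathbb Ee^{n\Psi(Y_n)}$. As $\varepsilon$ is arbitrary, it converges. By (1), $\lambda\in(0,\infty)$. ∎

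### D.3 Proof of Prop. 4.4

Let $G(x,m)=\sum_{y\in\Sigma^m}\bar p(xy)/\bar p(x)$. Fix $\varepsilon>0$ and take $\delta$ from Lemma 3.2. By (3) and Lemmas 3.2 and 4.2(a), there is $m_0$ such that

$$|\log G(x,m)+m\kappa(x)|\le2\varepsilon m\qquad\text{whenever }m_0\le m\le\delta|x|.\tag{7}$$

Let $m=\lfloor\delta n/2\rfloor$. For large $n$, (7) applies at lengths $n$ and $n-m$. Prop. 4.3 gives $S_{n\pm m}/S_n=e^{\mp\lambda m+o(n)}$.

If $\kappa(x)\le\lambda-4\varepsilon$, then $G(x,m)\ge e^{-(\lambda-2\varepsilon)m}$. Since $S_{n+m}/S_n=\mathbb E_{\nu_n}G(x,m)$,

$$\nu_n(\kappa\le\lambda-4\varepsilon)\le\frac{S_{n+m}}{S_n}e^{(\lambda-2\varepsilon)m}=e^{-2\varepsilon m+o(n)}.$$

If $\kappa(x)\ge\lambda+4\varepsilon$, then its prefix $x'$ of length $n-m$ has $\kappa(x')\ge\lambda+3\varepsilon$, because $\mathcal P$ is 1-Lipschitz. Thus $G(x',m)\le e^{-(\lambda+\varepsilon)m}$. Summing over these prefixes,

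$$\nu_n(\kappa\ge\lambda+4\varepsilon)\le\frac{S_{n-m}}{S_n}e^{-(\lambda+\varepsilon)m}=e^{-\varepsilon m+o(n)}.$$

Both bounds tend to zero. ∎

### D.4 Proof of Thm. 4.5

**(i) ⇒ (ii), in mean.** This is Prop. 4.3.

**(i) ⇒ (ii), in windows.** Fix $\varepsilon$, and use (7) with $m=m_0$. Since $\kappa$ is bounded, Prop. 4.4 gives

$$|\log(S_{n+m_0}/S_n)+\lambda m_0|\le3\varepsilon m_0$$

for all large $n$. Cut an arbitrary window into pieces of length $m_0$. As the step rates are bounded, $|\log(S_{n+m}/S_n)+\lambda m|\le3\varepsilon m+C_\varepsilon$ for all $n$ and $m$.

**(i) ⇒ (ii), termwise.** Let $\pi_t\to z_*$. For $x\in\Sigma^n$, define the $\Sigma\times\Sigma$ matrix $M_x(a,b)=\exp g_n^x(a,z_*,b)$. By the definition of $\mathcal P$, its Perron eigenvalue is $\rho=e^{-\kappa(x)}$. For fixed $m$, Lemma 3.2 gives

$$G(x,m)=(1+o(1))\,(M_x^m\mathbf 1)(x_n),$$

uniformly in $x$ as $n\to\infty$.

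The entries of $M_x$ lie in $[e^{-B},1]$, so its right Perron vector $h$ can be scaled to have entries in $[e^{-B},1]$. The stochastic matrix $Q(a,b)=M_x(a,b)h(b)/(\rho h(a))$ satisfies Doeblin's bound with $\gamma=e^{-B}$, and

$$(M_x^m\mathbf 1)(a)=\rho^mh(a)\,\big(Q^m(1/h)\big)(a).$$

It follows that $(M_x^{m+1}\mathbf 1)(a)/(M_x^m\mathbf 1)(a)\to\rho$ as $m\to\infty$, uniformly in $x$ and $a$. Given $\varepsilon$, we can therefore fix $m$ such that, for all long $x$,

$$\big|\log\big(G(x,m+1)/G(x,m)\big)+\kappa(x)\big|\le\varepsilon .$$

Now $e^{-\lambda_{n+m+1}}=\mathbb E_{\nu_n}G(x,m+1)/\mathbb E_{\nu_n}G(x,m)$, and $e^{-Bm}\le G(x,m)\le1$. Prop. 4.4 gives $\limsup_t|\lambda_t-\lambda|\le\varepsilon$.

**Prompts.** By Prop. 3.4, $S_n^\circ=e^{-\lambda n+o(n)}$. App. D.3 and the two arguments above then apply unchanged to the strings that begin with $x^\circ$.

**(ii) ⇒ (i).** Each mode of convergence is preserved by shifts, linear combinations and uniform limits. By Stone–Weierstrass, it suffices to treat $f(z_1,\dots,z_k)=\prod_if_i(z_i)$, with $k\ge2$ and continuous $f_i:Z\to[0,\frac12]$.

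Let $\Sigma=\{0,\dots,k-1\}$, treat BOS as $0$, and take $0<\varepsilon\le\frac12$. Consider these rules at a position with embedding $z$:

- after $0$, emit $1$ with probability $\varepsilon f_1(z)$;
- after $i\in\{1,\dots,k-2\}$, emit $i+1$ with probability $f_{i+1}(z)$;
- after $k-1$, emit EOS with probability $f_k(z)$;
- in each case, emit $0$ otherwise.

Some one-layer ReLU Transformer matches all these probabilities within $\varepsilon^2$. To build it, mix in a little of the uniform distribution and take logarithms. Embed the symbol and the position in separate coordinates, and set the attention values to zero. One-hidden-layer ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993), so the feedforward block can approximate these logits.

For this Transformer, put $b_t(i)=\nu_t(x_t=i)$. Its hazard is at most $3/4$. Hence $b_{t+1}(1)\le4(\varepsilon+\varepsilon^2)$ and $b_{t+1}(i+1)\le4(b_t(i)+\varepsilon^2)$ for $1\le i\le k-2$. So $b_t(i)=O(\varepsilon)$ for $i\ge1$, which gives $b_t(0)=1-O(\varepsilon)$ and $\tilde p(t)=O(\varepsilon)$. All constants depend only on $k$. Substituting these estimates back,

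$$\begin{aligned}b_{t+1}(1)&=\varepsilon f_1(\pi_t)+O(\varepsilon^2),\\ b_{t+1}(i+1)&=b_t(i)f_{i+1}(\pi_t)+O(\varepsilon^2),\\ \tilde p(t+1)&=b_t(k-1)f_k(\pi_t)+O(\varepsilon^2).\end{aligned}$$

Therefore $\lambda_{t+k}/\varepsilon=f(\pi_t,\dots,\pi_{t+k-1})+O(\varepsilon)$, uniformly in $t$. By (ii), the left side converges in the given mode for every $\varepsilon$. So does its uniform limit as $\varepsilon\to0$. ∎

## E Proof of the Error Bound (Thm. 5.3)

The positive constants $c,C$ depend only on the Transformer and may change from line to line. We may assume $n\ge8$. By rescaling time, the supremum in (4) taken over $(0,n]$ equals $nV$.

### E.1 Comparing Strings with Profiles

A string $x$ defines the profile $u_s^x=\delta_{x_{\lceil s\rceil}}$. We restrict frozen models to $\Sigma\times\Sigma$.

**Lemma E.1.**

(a) For $0<s\le s'$, we have $\|g_s^u-g_{s'}^u\|\le C(s'-s)/s'$.

(b) For integers $t\ge1$ and $t-1<s\le t$, we have $\|g_t^x-g_s^{u^x}\|\le Ct^{-2/3}$.

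(c) For profiles $u,v$ on $(0,n]$, put $d(s)=\|\int_0^s(u_r-v_r)\,dr\|$. Then
$$\int_0^n\|g_s^u-g_s^v\|\,ds\le C\int_0^n(n/s)^{1/12}\,\frac{d(s)}s\,ds .$$

*Proof.* We prove each bound for $\phi^\ell$ by induction on $\ell$. The bound for $g$ follows.

(a) For a fixed query, the averages over $(0,s]$ and $(0,s']$ differ by at most $2\|K_\ell\|(s'-s)/s'$. The induction hypothesis controls the change of query.

(b) By (a), we may take $s=t$. The BOS term and the normalization contribute $O(1/t)$. The query contributes $O(t^{-2/3})$, and the keys contribute $O(t^{-1}\sum_{i\le t}i^{-2/3})=O(t^{-2/3})$.

(c) Put $e_\ell(s)=\|\phi_s^{\ell,u}-\phi_s^{\ell,v}\|$, $f(s)=d(s)/s$ and $\mathsf Tf(s)=s^{-1}\int_0^sf$. Replacing the query and keys of $u$ by those of $v$ costs $C(e_{\ell-1}+\mathsf Te_{\ell-1})$. The remaining difference of averages is

$$\frac1s\int_0^s\sum_b(u_r-v_r)(b)\,K_\ell\big(\phi_s^{\ell-1,v}(a),\phi_r^{\ell-1,v}(b)\big)\,dr .$$

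The last factor is bounded. By (a), it is locally Lipschitz in $r$ with derivative $O(1/r)$. Since $d(r)\le2r$, integration by parts bounds the expression by $C(f+\mathsf Tf)(s)$. Thus

$$e_\ell\le C(e_{\ell-1}+\mathsf Te_{\ell-1}+f+\mathsf Tf),\qquad e_0=0.$$

By Fubini's theorem, $\mathsf T$ has norm at most $12$ on $L^1((0,n],(n/s)^{1/12}ds)$. The claim follows because this weight is at least 1. ∎

Let $k=\lfloor n^{1/3}\rfloor$. Put $t_j=j^3$ for $0\le j<k$, and $t_k=n$. The blocks $I_j=(t_{j-1},t_j]$ have lengths $m_j\asymp j^2$. The weights $\beta_j=k^{1/4}j^{-5/4}$ satisfy

$$\beta_j\ge1/j,\qquad\sum_{j\le k}j\beta_j\le Ck,\qquad\sum_{j\le k}m_j\beta_j^2\le Ck.\tag{8}$$

The **type** of $y\in\Sigma^m$ is its empirical distribution of letters. For a matrix $g$ and $w\in\mathcal W$, put

$$g[y]=\sum_{i=1}^{m-1}g(y_i,y_{i+1}),\qquad D(y,w)=\max_{0\le i<m}\Big\|\sum_{l=1}^i(\delta_{(y_l,y_{l+1})}-w)\Big\| .$$

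For a profile $u$, let $\bar u_j$ and $\bar g_j$ be the averages of $u_s$ and $g_s^u$ over $I_j$, and let $\Delta_j=\int_{I_j}\|u_s-\bar u_j\|\,ds$.

**Lemma E.2.** Let $x=y^1\cdots y^k$, where $y^j$ has length $m_j$ and type $v_j$, and $\|v_j-\bar u_j\|\le q/m_j$. Let $w_j\in\mathcal W$ have marginal $v_j$. Then

$$\Big|\log\bar p(x)-\sum_j\bar g_j[y^j]\Big|\le Ck+C\sum_j\beta_j\big(\Delta_j+D(y^j,w_j)\big).$$

*Proof.* Put $\gamma_t=\int_{t-1}^tg_s^u\,ds$. For the profiles $u^x$ and $u$, we have $d(s)\le Cj+\Delta_j+D(y^j,w_j)$ on $I_j$. Also $\int_{I_j}(n/s)^{1/12}ds/s\le C\beta_j$ for $j\ge2$. In Lemma E.1(c), the first block contributes $O(k^{1/4})$ because $d(s)\le2s$. So Lemma E.1(b,c) and (8) bound $\sum_{t=1}^n\|g_t^x-\gamma_t\|$ by the stated error.

We may therefore replace $g_t^x$ by $\gamma_t$ in (3). We also drop the BOS term and the terms that cross block boundaries, at cost $O(k)$.

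Within block $j$, the matrices $\gamma_t-\bar g_j$ sum to zero. By Lemma E.1(a), their norms and their total variation are $O(1/j)$. The remaining error in this block is

$$\sum_{t_{j-1}<t<t_j}\langle\gamma_t-\bar g_j,\ \delta_{(x_t,x_{t+1})}-w_j\rangle+O(1).$$

Summation by parts bounds it by $CD(y^j,w_j)/j+O(1)$. ∎

### E.2 One Block

**Lemma E.3.** Let $g\in[-B,0]^{\Sigma\times\Sigma}$, and let $v$ be a distribution on $\Sigma$. There is $w=w(g,v)\in\mathcal W$ with marginal $v$ such that $J(g,v)=H(w)+\langle w,g\rangle$ has the following properties.

(a) There is a vector $\psi$ with $\langle v,\psi\rangle=J(g,v)$ such that, for all $w'\in\mathcal W$ with $\operatorname{supp}\hat w'\subseteq\operatorname{supp}v$,
$$H(w')+\langle w',g\rangle\le\langle\hat w',\psi\rangle-c\|w'-w\|^2.$$

(b) Suppose the set $\mathcal T$ of words of length $m$ and type $v$ is nonempty. Then for all $\beta\ge0$,
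$$\sum_{y\in\mathcal T}e^{g[y]+\beta D(y,w)}\le Ce^{mJ(g,v)+C\beta^2m}.$$

(c) Suppose also that $v'$ is a distribution with $\|v'-v\|\le q/m$. Then the words $y\in\mathcal T$ with $D(y,w)\le C\sqrt{m\log(m+1)}$ have total weight $\sum e^{g[y]}\ge(m+1)^{-C}e^{mJ(g,v')}$.

*Proof.* Work first on the support of $v$. A positive matrix can be scaled by positive diagonal matrices to have any prescribed positive row and column sums with equal totals (Sinkhorn, 1967). So there is $w(a,b)=l(a)e^{g(a,b)}r(b)$ with both marginals $v$. Put

$$Q(a,b)=\frac{w(a,b)}{v(a)},\qquad\xi(a)=\log\sum_be^{g(a,b)}r(b),\qquad\psi=\xi-\log r .$$

The chain $Q$ has stationary law $v$ and satisfies Doeblin's bound with $\gamma=e^{-B}$. The oscillation of $\xi$ is at most $B$, and

$$g(a,b)=\log Q(a,b)+\psi(b)+\xi(a)-\xi(b).\tag{9}$$

(a) Write $(\hat w'\otimes Q)(a,b)=\hat w'(a)Q(a,b)$. By (9),

$$H(w')+\langle w',g\rangle=\langle\hat w',\psi\rangle-\mathrm{KL}(w'\,\|\,\hat w'\otimes Q).$$

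Taking $w'=w$ gives $J(g,v)=\langle v,\psi\rangle$. Let $\eta=\|w'-\hat w'\otimes Q\|$. Then $\|\hat w'-\hat w'Q\|\le\eta$, so contraction gives $\|\hat w'-v\|\le\eta/\gamma$. Hence $\|w'-w\|\le(1+1/\gamma)\eta$. Pinsker's inequality finishes the proof.

(b) Run the chain $Q$ from any fixed state $Y_0$, and let $Y=Y_1\cdots Y_m$. By (9), $e^{g[y]}\le Ce^{mJ(g,v)}\Pr(Y=y)$ for $y\in\mathcal T$.

For $f:\Sigma^2\to\{-1,1\}$, put $\bar f(a)=\sum_bQ(a,b)f(a,b)-\langle w,f\rangle$ and $\chi=\sum_{i\ge0}Q^i\bar f$. Doeblin's bound gives $\|\chi\|\le C$. The variables

$$f(Y_i,Y_{i+1})-\langle w,f\rangle+\chi(Y_{i+1})-\chi(Y_i)$$

are bounded martingale differences. The maximal Azuma inequality and a union bound over $f$ give $\Pr(D(Y,w)\ge s)\le Ce^{-cs^2/m}$. Integrating, $\mathbb Ee^{\beta D(Y,w)}\le Ce^{C\beta^2m}$.

(c) Let $w'=w(g,v')$. The matrix $mw'$ is a circulation on the complete directed graph on $\Sigma$, with loops. It is thus a nonnegative combination of simple cycles. Round the coefficients down and add 1 to every entry. This gives a positive integer matrix $N=mw'+O(1)$ whose row sums $N_a$ equal its column sums.

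By the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951), a connected balanced directed multigraph with out-degrees $N_a$ has at least $\prod_a(N_a-1)!$ Euler circuits. The number of words with pair counts $N$ is therefore at least

$$\frac{\prod_a(N_a-1)!}{\prod_{a,b}N(a,b)!}\ge(m+1)^{-C}e^{mH(w')},$$

by Stirling's formula. Each such word has $g[y]=m\langle w',g\rangle+O(1)$ and letter counts $mv+O(1)$. So $O(1)$ insertions and deletions turn it into a word of $\mathcal T$. This changes $g[y]$ by $O(1)$, and each resulting word has at most $(m+1)^C$ preimages. Hence

$$\sum_{y\in\mathcal T}e^{g[y]}\ge(m+1)^{-C}e^{mJ(g,v')}.\tag{10}$$

Finally, apply (b) with $\beta=\sqrt{\log(m+1)/m}$. The words with $D(y,w)>C'\sqrt{m\log(m+1)}$ have weight at most $C(m+1)^{C-C'}e^{mJ(g,v)}$. By (10) with $v'=v$, this is at most half the weight of $\mathcal T$ when $C'$ is large. Discard them and use (10) for the given $v'$. ∎

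### E.3 Completing the Proof

**Upper bound.** Group the strings of length $n$ by their block types $(v_1,\dots,v_k)$. There are at most $(n+1)^{qk}$ groups. For one group, take the profile $u$ equal to $v_j$ on $I_j$, so that $\Delta_j=0$, and let $w_j=w(\bar g_j,v_j)$. By Lemmas E.2 and E.3(b) and by (8), the group has total probability at most

$$\exp\Big(\sum_jm_jJ(\bar g_j,v_j)+Ck\Big).$$

The sum in the exponent is the objective of (4), over $(0,n]$, for the step function with values $w_j$. It is therefore at most $nV$. Hence $\log S_n\le nV+Ck\log n$.

**Lower bound.** Choose $w':(0,n]\to\mathcal W$ with objective at least $nV-1$, and let $u=\hat w'$. For $s\in I_j$, put $\eta_s=\|w_s'-w(\bar g_j,\bar u_j)\|$. Then $\Delta_j\le\int_{I_j}\eta_s\,ds$.

On $I_j$, the difference $g_s^u-\bar g_j$ has integral zero and norm at most $C/j\le C\beta_j$. Also $\operatorname{supp}u_s\subseteq\operatorname{supp}\bar u_j$ for almost every $s\in I_j$. Lemma E.3(a) therefore gives

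$$\int_{I_j}\big(H(w_s')+\langle w_s',g_s^u\rangle\big)\,ds\le m_jJ(\bar g_j,\bar u_j)+\int_{I_j}(C\beta_j\eta_s-c\eta_s^2)\,ds .$$

Let $C_0$ be the constant of Lemma E.2. Since $(C+C_0)\beta_j\eta-c\eta^2=O(\beta_j^2)$ from above, uniformly in $\eta$, summing over $j$ and using (8) gives

$$\sum_j\big(m_jJ(\bar g_j,\bar u_j)-C_0\beta_j\Delta_j\big)\ge nV-Ck.\tag{11}$$

Round each $\bar u_j$ to a type $v_j$ of length $m_j$ with $\|v_j-\bar u_j\|\le q/m_j$. In block $j$, use the words supplied by Lemma E.3(c) for $g=\bar g_j$, $v=v_j$ and $v'=\bar u_j$. Sum over all their concatenations. Lemma E.2, (11) and (8) give

$$\log S_n\ge nV-Ck-C\sum_j\Big(\log(m_j+1)+\beta_j\sqrt{m_j\log(m_j+1)}\Big)\ge nV-Ck\log n .$$

Since $k\le n^{1/3}$, the two bounds give $|\log S_n-nV|\le Cn^{1/3}\log n$. In particular, $\lambda=-V$. ∎
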